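\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\dif}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ed}{\mathcal E_{\rm det}}
\newcommand{\Es}{\mathcal E_{\rm sto}}

\title{Sharp Approximation Rates for Deterministic and Stochastic Policies in Continuous-Time Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for continuous-time reinforcement learning (RL) search over feedback policies that are Lipschitz in the state. Optimal feedback is often discontinuous, and when the noise is degenerate, smoothing it can destroy its performance.

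We determine the worst-case loss of the best policy with Lipschitz constant $L$. For bounded Lipschitz data, in every dimension and without ellipticity, the loss is of order $L^{-1}$ for stochastic policies and of order $L^{-1/2}$ for deterministic policies. The second statement holds whenever averaging actions increases the covariance by at most a constant factor. This includes uncontrolled, control-affine and uniformly elliptic volatility. For arbitrary volatility we prove the upper bound $L^{-1/3}$. The bounds hold as stated if the initial law has a bounded density, and with one logarithmic factor for every square-integrable initial law. The deterministic bounds are attained by ReLU networks of size polynomial in $L$.
\end{abstract}

\section{Introduction}

Continuous-time RL models the environment as a controlled diffusion with unknown coefficients. Much of its theory concerns stochastic policies \cite{WZZ,JZ,JOZ}. Cheng, Guo and Zhang \cite{CGZ} extended the deterministic policy gradient (DPG) method of \cite{Silver} to this setting, and argued that deterministic policies should be learned directly. Their method replaces the control problem by an optimization over a class of Lipschitz feedback maps, such as neural networks. No learning algorithm can recover the reward lost in this replacement. A quantitative guarantee relative to the true optimum must therefore bound that loss.

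\paragraph{Issues with smoothing.}
Consider $\dif X_t=\alpha_t\dif t$ with $X_0=0$, $|\alpha_t|\le1$ and terminal reward $\min(|X_1|,1)$. The optimal value is $1$. Every symmetric mollification of the feedback $\operatorname{sign}(x)$ leaves the state at the origin and earns $0$. One can add noise to the model, design a policy there, and remove the noise afterwards. For an $L$-Lipschitz policy, however, Gronwall's inequality multiplies the resulting error by $e^{CL^2}$, and $L$ grows as the added noise decreases. Degenerate noise is common: in a mechanical system, random forces act on velocities and not on positions.

\paragraph{Existing approximation results.}
Markov controls are known to suffice under convexity \cite{EKNJ} or nondegeneracy \cite{Kbook} conditions. For degenerate problems, Krylov \cite{Kbook,Kadj} developed adjoint Markov strategies, which apply feedback to an auxiliary process. Pradhan and Y\"uksel \cite{PY} prove near-optimality of Lipschitz policies for nondegenerate diffusions by a density argument; see \cite{Risk} for risk-averse problems. Under ellipticity, entropy regularization gives regular stochastic policies with a quantified bias \cite{RZ,TZZ}. For time-discretized degenerate problems, Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW} prove near-optimality of Lipschitz feedback, and point out that their argument gives no bound on the Lipschitz constant required. The rates in \cite{K99,JPR} allow degenerate noise, but concern controls that are held between observation times and need not be continuous in the state.

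This leaves the following question:
\begin{center}
How much reward does an $L$-Lipschitz policy have to lose,\\ and does it lose more if it is deterministic?
\end{center}

\paragraph{Our work.}
We answer both parts, with no ellipticity, no concavity of the Hamiltonian and no smoothness of the value function.
\begin{itemize}[leftmargin=2em]
\item Upper bounds: stochastic policies lose $\mathcal O(L^{-1})$. Deterministic policies lose $\mathcal O(L^{-1/2})$ under a convexity condition on the covariance, and $\mathcal O(L^{-1/3})$ without it. An arbitrary initial law costs at most a factor $\log L$ (Theorem \ref{thm:upper}).
\item Matching lower bounds: neither the exponent $1$ nor the exponent $1/2$ can be improved (Theorem \ref{thm:lower}). In the worst case, removing randomization thus squares the Lipschitz constant needed for a given accuracy.
\item Network policies: the deterministic rates are attained by ReLU networks whose size and Lipschitz constant in time are polynomial in $L$. The factor $e^{CL^2}$ does not appear.
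\end{itemize}
To our knowledge, these are the first sharp rates of this kind for degenerate controlled diffusions.

The proof does not smooth an optimal feedback. At each time step we couple the law of the state to the law of a nearly optimal process by entropic optimal transport, and use the conditional law of the action as the policy. The main observation is that a relative entropy associated with this coupling satisfies a Gronwall inequality whose constant does not depend on $L$.

Several ingredients come from earlier work. Conditioning on the current state is the idea of Markovian projection \cite{Gyongy}. Following a reference process goes back to \cite{KS}, and repeated recoupling to one appears in imitation learning \cite{Block} and mean-field control \cite{Munoz}. We remove randomization with Gumbel processes \cite{MTM,LEG}, using the gap between the two largest scores as in \cite{MPX}. Our stability estimate combines asymptotic coupling \cite{Hairer,KuS} with Krylov's shaking of the coefficients \cite{K99}.

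\paragraph{Notations.}
We use $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, $\preceq$ for the order of symmetric matrices, and $\langle v\rangle=(1+|v|^2)^{1/2}$. The set of probability measures on $\A$ is $\mathcal P(\A)$. We write $\mathcal W_1$ for the $1$-Wasserstein distance and $\KL$ for relative entropy.

\section{Problem Formulation}

Let $W$ be an $n$-dimensional Brownian motion and let $\xi_0$ be an independent square-integrable initial state. Let $\A\subset\R^d$ be compact and convex. For an $\A$-valued control $\alpha$, progressively measurable for the filtration of $(\xi_0,W)$, set
\begin{equation}\label{eq:sde}
\dif X_t=b(t,X_t,\alpha_t)\dif t+\sigma(t,X_t,\alpha_t)\dif W_t,\quad X_0=\xi_0,\qquad
J(\alpha)=\E\Big[\int_0^Tr(t,X_t,\alpha_t)\dif t+g(X_T)\Big].
\end{equation}
Write $J^*=\sup_\alpha J(\alpha)$ and $\Sigma=\sigma\sigma^\top$. A discount factor can be absorbed into $r$ and $g$.

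\begin{Assumption}\label{as:lip}
There is $K\ge1$ such that $\operatorname{diam}\A\le K$, the functions $b,\sigma,r,g$ are bounded by $K$, $g$ is $K$-Lipschitz, and for $\varphi\in\{b,\sigma,r\}$,
\[
|\varphi(t,x,a)-\varphi(t',x',a')|\le K\big(|t-t'|^{1/2}+|x-x'|+|a-a'|\big).
\]
\end{Assumption}

Let $\mathcal D_L$ be the set of Borel maps $\mu:[0,T]\times\R^n\to\A$ that are $L$-Lipschitz in $x$. We write $J(\mu)$ for the reward of the control $\alpha_t=\mu(t,X_t)$.

A stochastic policy is a Borel map $\pi:[0,T]\times\R^n\to\mathcal P(\A)$. Its reward $J(\pi)$ is defined through the exploratory dynamics of \cite{WZZ}: in \eqref{eq:sde}, the coefficients $b,\sigma,r$ are replaced by
\[
\int b(t,x,a)\pi(\dif a|t,x),\qquad \Big(\int\Sigma(t,x,a)\pi(\dif a|t,x)\Big)^{1/2},\qquad\int r(t,x,a)\pi(\dif a|t,x).
\]
Let $\mathcal S_L$ consist of the policies for which these coefficients are Lipschitz in $x$, uniformly in $t$, and
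$\mathcal W_1(\pi(\cdot|t,x),\pi(\cdot|t,x'))\le L|x-x'|$. For Dirac measures this is the condition defining $\mathcal D_L$. We study the approximation errors
\[
\Ed(L)=J^*-\sup_{\mu\in\mathcal D_L}J(\mu),\qquad \Es(L)=J^*-\sup_{\pi\in\mathcal S_L}J(\pi).
\]

Set $\lambda_L=1$ if $\xi_0$ has a bounded density, and $\lambda_L=\log L$ otherwise. Constants $C$ may change from line to line. They depend only on $n,d,T,K$, on $\E|\xi_0|^2$ and, in the first case, on the bound for the density.

\section{Main Theoretical Results}

\subsection{Approximation Rates}

The sharp deterministic rate uses the following condition.

\begin{Assumption}\label{as:cov}
For all $(t,x)$ and all $\pi\in\mathcal P(\A)$,
\[
\Sigma\Big(t,x,\int a\,\pi(\dif a)\Big)\preceq K\int\Sigma(t,x,a)\pi(\dif a).
\]
\end{Assumption}

\begin{rmk}
By Jensen's inequality, Assumption \ref{as:cov} holds if $\sigma$ is independent of $a$ or affine in $a$, however degenerate it is. After increasing $K$, it also holds if $\Sigma$ is bounded above and below by multiples of such a covariance. In particular, it holds for every uniformly elliptic $\Sigma$.
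\end{rmk}

\begin{thm}\label{thm:upper}
Suppose Assumption \ref{as:lip} holds. Then for all $L\ge2$:
\begin{enumerate}[(1)]
\item $\Es(L)\le C\lambda_LL^{-1}$;
\item $\Ed(L)\le C\lambda_LL^{-1/2}$ if Assumption \ref{as:cov} holds;
\item $\Ed(L)\le C\lambda_LL^{-1/3}$ in all cases.
\end{enumerate}
The bounds in (2) and (3) are attained by ReLU networks in $\mathcal D_L$ that have at most $CL^{44(n+1)}$ nonzero weights and are $CL^{40}$-Lipschitz in time.
\end{thm}

We have not tried to optimize the exponents in the last sentence.

\begin{rmk}[Concave problems]
Suppose $b$ is affine in $a$, $\sigma$ is independent of $a$, and $r$ is concave in $a$. Replacing $\pi\in\mathcal S_L$ by its mean gives a policy in $\mathcal D_L$ with the same state law and no smaller reward. For such problems, part (1) gives $\Ed(L)\le C\lambda_LL^{-1}$.
\end{rmk}

\subsection{Separating Deterministic from Stochastic Policies}

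\begin{thm}\label{thm:lower}
Fix $n$, $T$ and the law of $\xi_0$. Consider the problems with $\A=[-1,1]$ that satisfy Assumptions \ref{as:lip} and \ref{as:cov} with $K=\max(2,\sqrt n)$. There is $c>0$ with the following properties.
\begin{enumerate}[(1)]
\item For each $L\ge2$, one such problem has $\Ed(L)\ge cL^{-1/2}$, and one has $\Es(L)\ge cL^{-1}$.
\item A single such problem has $\Ed(L)\ge cL^{-1/2}(\log L)^{-2}$ for all $L\ge2$.
\end{enumerate}
\end{thm}

Thus, under both assumptions and for an initial law with bounded density, the worst-case Lipschitz constant needed for accuracy $\eps$ is $\Theta(\eps^{-1})$ for stochastic policies and $\Theta(\eps^{-2})$ for deterministic policies.

\begin{rmk}[Exploration noise]
In the examples proving Theorem \ref{thm:lower}, the reward is linear in $\pi$. The deterministic lower bounds therefore apply to every mixture of policies in $\mathcal D_L$. Adding independent noise to an $L$-Lipschitz policy and projecting onto $\A$ does not give the faster rate.
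\end{rmk}

\begin{rmk}[Scope]
We do not determine the exponent when Assumption \ref{as:cov} fails; our results place it in $[1/3,1/2]$. We do not know whether the logarithm is needed for singular initial laws. The theorems describe the best policy in a class, and do not assert that gradient ascent finds it.
\end{rmk}

\section{Policy Design and Analysis}\label{sec:design}

From now on Assumption \ref{as:lip} holds, and $\eps>0$ is smaller than a constant that depends on the same quantities as $C$. We take $\tau\in\{0,\eps,\eps^2\}$, where $\tau=\eps$ is allowed only under Assumption \ref{as:cov}. Set
\[
N=\lceil T\eps^{-40}\rceil,\qquad h=T/N\le\eps^{40},\qquad t_k=kh.
\]

\subsection{Policy Design}

\paragraph{Gibbs kernels.}
A Gibbs kernel is a family of probability measures on $\R^n\times\A$ of the form
\begin{equation}\label{eq:gibbs}
P_z(\dif y,\dif a)=\mathcal Z(z)^{-1}e^{-\langle(z-y)/\eps\rangle}\Lambda(\dif y,\dif a),\qquad z\in\R^n.
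\end{equation}
Here $\Lambda$ is a measure for which the normalizing constant $\mathcal Z(z)$ is positive and finite for one $z$, and hence for all $z$. Write $\bar a(z)=\int a\,\dif P_z$.

\paragraph{Poisson selection.}
For $\tau>0$, draw a Poisson process $\{(s_i,y_i,a_i)\}$ on $\R\times\R^n\times\A$ with intensity $e^{-s}\dif s\,\Lambda(\dif y,\dif a)$. Give the $i$-th point the score $s_i(z)=s_i-\langle(z-y_i)/\eps\rangle$, and define
\begin{equation}\label{eq:poisson}
\mu^P(z)=\bar a(z)+\sum_i\chi_i(z)\big(a_i-\bar a(z)\big),\qquad
\chi_i(z)=\min\Big\{1,\frac1\tau\Big(s_i(z)-\max_{j\ne i}s_j(z)\Big)_+\Big\}.
\end{equation}
At most one $\chi_i(z)$ is nonzero. The map plays the action with the largest score, except near a tie, where it moves toward the mean action.

\paragraph{Dither.}
Let $\Theta_0\sim\mathcal N(0,I_n)$ and $\Theta_{k+1}=\Theta_k+\Delta B_k$, with independent $\Delta B_k\sim\mathcal N(0,hI_n)$. On the $k$-th time interval the policy is evaluated at $x+\eps\Theta_k$. The dither and the Poisson processes are drawn once and become parameters of the policy.

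\paragraph{Network implementation.}
Put $\delta=h/N$ and choose $R\in\delta\mathbb N$ with $\eps^{-7}\le R\le2\eps^{-7}$. We interpolate linearly on the standard Kuhn triangulation of $[0,T]\times[-R,R]^n$ with mesh $\delta$, and clip $x$ to $[-R,R]^n$. The nodal basis functions are translates and dilates of
\[
v\mapsto\big(1+\min(0,v_0,\dots,v_n)-\max(0,v_0,\dots,v_n)\big)_+,
\]
so the interpolant is a ReLU network with at most $C$ nonzero weights per node \cite{Yar}.

\begin{algorithm}[ht]
\caption{Construction of a Lipschitz policy}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} $\eps$, $\tau$, and the Gibbs kernels $P^0,\dots,P^{N-1}$ of Proposition \ref{prop:track}.
\STATE Draw the dither $(\Theta_k)$. Below, $t\in(t_k,t_{k+1}]$, and $k=0$ when $t=0$.
\IF{$\tau=0$}
\STATE Return $\pi(\cdot|t,x)$, the action marginal of $P^k_{x+\eps\Theta_k}$.
\ELSE
\STATE Draw independent Poisson selections $\mu^{P^0},\dots,\mu^{P^{N-1}}$.
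\STATE Return the network $\mu$ that interpolates $(t,x)\mapsto\mu^{P^k}(x+\eps\Theta_k)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Averaged Dynamics}

Let $\chi=\min(1,\mathsf e/\tau)$, where $\mathsf e$ is a standard exponential variable, and let $\chi=1$ if $\tau=0$. For a Gibbs kernel and $\varphi\in\{b,\Sigma,r\}$, define
\[
\bar\varphi(t,x,z)=\int\varphi(t,x,a)\,\dif P_z,\qquad
\tilde\varphi(t,x,z)=\E\int\varphi\big(t,x,\bar a(z)+\chi(a-\bar a(z))\big)\,\dif P_z.
\]
Define $\varphi^\circ$ like $\tilde\varphi$, but conditionally on $\chi<1$; for $\tau=0$, put $\varphi^\circ=\bar\varphi$. Then
\begin{equation}\label{eq:mix}
\tilde\varphi=(1-q)\bar\varphi+q\varphi^\circ,\qquad q=\mathbb P(\chi<1)\le\tau.
\end{equation}

For $u=(x,\theta)\in\R^{2n}$, put $z(u)=x+\eps\theta$. Given kernels $P^0,\dots,P^{N-1}$, write $\tilde\varphi_k(u)=\tilde\varphi(t_k,x,z(u))$, computed with $P^k$. Set
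\[
\mathbf b_k=(\tilde b_k,0),\qquad \mathbf S_k=\operatorname{diag}(\tilde\Sigma_k^{1/2},I_n).
\]
A sequence $U_k=(X_k,\Theta_k)$ adapted to a filtration $(\mathcal G_k)$ is called \emph{consistent} with these kernels if, for all $k<N$, the increment $\Delta U_k=U_{k+1}-U_k$ satisfies
\begin{equation}\label{eq:cons}
\E\big|\E[\Delta U_k|\mathcal G_k]-h\mathbf b_k(U_k)\big|
+\E\big|\E[\Delta U_k\Delta U_k^\top|\mathcal G_k]-h\mathbf S_k(U_k)^2\big|
+\E|\Delta U_k|^3\le\eps^{13}h.
\end{equation}
Its reward is $\mathcal J(U)=\E\big[h\sum_{k<N}\tilde r_k(U_k)+g(X_N)\big]$.

The first proposition provides kernels for which one consistent sequence is nearly optimal.

\begin{prop}\label{prop:track}
There are Gibbs kernels $P^0,\dots,P^{N-1}$ and a sequence $U$ consistent with them such that
\[
\mathcal W_1\big(\operatorname{Law}(U_0),\operatorname{Law}(\xi_0)\otimes\mathcal N(0,I_n)\big)\le\sqrt n\,\eps^4,
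\qquad \mathcal J(U)\ge J^*-C\eps\lambda_{1/\eps}.
\]
\end{prop}

The second transfers this conclusion to other consistent sequences. This is where the dither is needed.

\begin{prop}\label{prop:compare}
If $U$ and $U'$ are consistent with the same kernels and $\mathcal W_1(\operatorname{Law}(U_0),\operatorname{Law}(U_0'))\le\sqrt n\,\eps^4$, then $|\mathcal J(U)-\mathcal J(U')|\le C\eps$.
\end{prop}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:upper}}

Call a function $f(x,z)$ \emph{regular} if $|f|\le C$ and
\[
|f(x,z)-f(x',z')|\le C|x-x'|+C\eps^{-1}|z-z'|.
\]
The constants in the next two lemmas do not depend on the kernel.

\begin{lemma}\label{lem:reg}
For a Gibbs kernel, $z\mapsto P_z$ is $C/\eps$-Lipschitz in total variation. For each $t$, the functions $\bar\varphi,\varphi^\circ,\tilde\varphi$ with $\varphi\in\{b,\Sigma,r\}$ are regular, and so are $\tilde\Sigma^{1/2}$ and $(\Sigma^\circ)^{1/2}$.
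\end{lemma}

\begin{lemma}\label{lem:poisson}
Let $\tau>0$. Almost surely, $\mu^P$ is a well-defined $C/(\eps\tau)$-Lipschitz map into $\A$. For fixed $z$, the variable $\mu^P(z)$ has the law of $\bar a(z)+\chi(a-\bar a(z))$, where $(y,a)\sim P_z$ is independent of $\chi$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\tau=0,\eps,\eps^2$ for parts (1), (2), (3), respectively. Run Algorithm \ref{alg} independently of $(\xi_0,W)$.

First let $\tau>0$. The network $\mu$ takes values in the convex set $\A$. On each simplex, its partial derivatives are difference quotients along coordinate edges. Hence it is $C/(\eps\tau)$-Lipschitz in $x$ and $C\delta^{-1}\le C\eps^{-80}$-Lipschitz in $t$. It has at most $CR^n\delta^{-n-1}\le C\eps^{-87(n+1)}$ nonzero weights. Moreover,
\begin{equation}\label{eq:interp}
|\mu(t,x)-\mu^{P^k}(x+\eps\Theta_k)|\le C\delta\eps^{-3},\qquad t\in[t_k+\delta,t_{k+1}],\quad x\in[-R,R]^n.
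\end{equation}

Let $X$ solve \eqref{eq:sde} under the random policy $\mu$. Its expected reward is $\E J(\mu)$. Put $U'_k=(X_{t_k},\Theta_k)$. Let $\mathcal G_k$ be generated by $\xi_0$, by $W$ up to time $t_k$, by $\Theta_0,\dots,\Theta_k$, and by the Poisson processes with index less than $k$. The restriction of $\mu$ to $(0,t_k]$ uses only indices less than $k$, so $U'$ is adapted.

Set $a_k=\mu^{P^k}(z(U'_k))$. The $k$-th Poisson process is independent of $\mathcal G_k$, so Lemma \ref{lem:poisson} gives
\[
\E[\varphi(t_k,X_{t_k},a_k)|\mathcal G_k]=\tilde\varphi_k(U'_k),\qquad\varphi\in\{b,\Sigma,r\}.
\]
We have $\E|X_t-X_{t_k}|\le C\sqrt h$ on $[t_k,t_{k+1}]$, and $\mathbb P(|X_{t_k}|>R)\le CR^{-2}$. Together with \eqref{eq:interp}, these bounds give
\begin{equation}\label{eq:freeze}
\E\int_{t_k}^{t_{k+1}}\big|\varphi(t,X_t,\mu(t,X_t))-\varphi(t_k,X_{t_k},a_k)\big|\dif t
\le C\delta+Ch\big(\eps^{-3}\sqrt h+R^{-2}\big)\le C\eps^{14}h.
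\end{equation}
Given $\mathcal G_k$, the increment $X_{t_{k+1}}-X_{t_k}$ is independent of $\Delta B_k$. Its conditional mean is that of $\int_{t_k}^{t_{k+1}}b\,\dif t$. Its conditional second moment differs from the conditional mean of $\int_{t_k}^{t_{k+1}}\Sigma\,\dif t$ by at most $Ch^{3/2}$. Also $\E|\Delta U'_k|^3\le Ch^{3/2}$. Thus $U'$ is consistent, and $|\E J(\mu)-\mathcal J(U')|\le C\eps$.

Propositions \ref{prop:track} and \ref{prop:compare} now yield
\[
\E J(\mu)\ge J^*-C\eps\lambda_{1/\eps}.
\]
Some realization of $\mu$ therefore satisfies the same inequality.

For $\tau=0$, Lemma \ref{lem:reg} shows that $\pi\in\mathcal S_{C/\eps}$. On $(t_k,t_{k+1}]$, the drift, covariance and reward of its exploratory state are $\tilde\varphi(t,X_t,X_t+\eps\Theta_k)$. These differ from $\tilde\varphi_k(X_{t_k},\Theta_k)$ by at most $C\sqrt h/\eps$ in $L^1$. This replaces \eqref{eq:freeze}, and the rest of the argument is unchanged.

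The spatial Lipschitz constants in the three cases are at most $C_0\eps^{-j}$ for $j=1,2,3$, with some $C_0\ge1$. For large $L$, choose $\eps=(C_0/L)^{1/j}$. In parts (2) and (3) we have $\eps^{-1}\le L^{1/2}$, which gives the bounds on the network. For bounded $L$, use a constant policy and increase $C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $I_j=[c_j-l_j,c_j+l_j]$ be intervals in $[0,1]$ with disjoint interiors. Define
\[
f(c_j+s)=\operatorname{sign}(s)\min(|s|,l_j-|s|),\qquad |s|\le l_j,
\]
and set $f=0$ elsewhere. Take $b=0$, $\sigma=I_n$, $g=0$ and $r(t,x,a)=af(x_1)+|a|-1$. Both assumptions hold.

The state is uncontrolled and $\max_ar(t,x,a)=|f(x_1)|$. For $t\in[T/2,T]$, the density of $X_t$ is bounded below on $[0,1]^n$ by a positive constant. It therefore suffices to fix $(t,x_2,\dots,x_n)$ and bound from below the integral in $x_1$ of the nonnegative loss
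\[
(|f|-\mu f)+(1-|\mu|).
\]

Let $\mu$ be $L$-Lipschitz. If $\mu$ has no zero in $I_j$, then $\mu f\le0$ on one half of $I_j$, and the loss on $I_j$ is at least $l_j^2/4$. If $\mu$ has a zero there, then $|\mu|\le1/2$ on a subinterval of length at least $\min(l_j,1/(2L))$. In either case the loss on $I_j$ is at least
\[
\tfrac14\min(l_j^2,L^{-1}).
\]
With $m=\lceil\sqrt L\rceil$ intervals and $l_j=1/(2m)$, the total is at least $1/(16m)$. This proves the first claim of (1).

For (2), take $l_j=c_0/(j\log^2(j+1))$ for $j\ge1$, with $c_0$ chosen so that $\sum_j2l_j\le1$. For large $L$, at least $c\sqrt L/\log^2L$ indices satisfy $l_j^2\ge1/L$. Bounded values of $L$ are covered by decreasing $c$.

For $\pi\in\mathcal S_L$, the mean action $\mu$ is $L$-Lipschitz and the loss is at least $|f|-\mu f$. Take $m=\lceil L\rceil$ intervals with $l_j=1/(2m)$. Since $\int_{I_j}f=0$,
\[
\int_{I_j}\mu f=\int_{I_j}(\mu-\mu(c_j))f\le Ll_j\int_{I_j}|f|\le\frac12\int_{I_j}|f|.
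\]
As $\int_{I_j}|f|=l_j^2/2$, the total loss is again at least $1/(16m)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:track}}

Let $\zeta=(\zeta',\zeta'')\in\R^n\times\R^n$ be obtained from an $\mathcal N(0,hI_{2n})$ vector by setting to zero each coordinate of absolute value greater than $h^{1/4}$. Then
\begin{equation}\label{eq:zeta}
\E\zeta=0,\qquad\E\zeta\zeta^\top=(h+\mathcal O(h^2))I_{2n},\qquad\E|\zeta|^3\le Ch^{3/2},\qquad|\zeta|\le Ch^{1/4}.
\end{equation}
The next lemma gives the process to be followed.

\begin{lemma}\label{lem:ref}
There are random variables $(Y_k,\alpha_k)$ with $Y_0=\xi_0$ and
\[
Y_{k+1}=Y_k+hb(t_k,Y_k,\alpha_k)+\sigma(t_k,Y_k,\alpha_k)\zeta'_k,
\]
where $\zeta'_k$ is a copy of $\zeta'$ independent of $(Y_k,\alpha_k)$, such that
\[
\E\Big[h\sum_{k<N}r(t_k,Y_k,\alpha_k)+g(Y_N)\Big]\ge J^*-C\eps.
\]
\end{lemma}

The following lemma represents $\tilde b$ and $\tilde\Sigma$ through perturbations of size $\eps$ whose derivatives are of order one in mean square. It is the only place where Assumption \ref{as:cov} is used.

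\begin{lemma}\label{lem:factor}
Fix $t$ and a Gibbs kernel. There are Borel functions $\hat b(u,a)\in\R^n$, $\hat\sigma(u,a)\in\R^{n\times2n}$ and $\omega(u,a)\in[1,C/\eps]$ such that, for $u=(x,\theta)$ and $z=z(u)$,
\begin{gather}
\int\hat b\,\dif P_z=\tilde b(t,x,z),\qquad\int\hat\sigma\hat\sigma^\top\dif P_z=\tilde\Sigma(t,x,z),\qquad\int\omega^2\dif P_z\le C,\label{eq:f1}\\
|\hat b(u,a)-b(t,x,a)|\le C\eps,\qquad|\hat\sigma(u,a)-[\sigma(t,x,a),0]|\le C\eps\,\omega(u,a).\label{eq:f2}
\end{gather}
For each $(\theta,a)$, the functions $\hat b,\hat\sigma$ are Lipschitz in $x$, with $|\nabla_x\hat b|\le C$ and $|\nabla_x\hat\sigma|\le C\omega$ almost everywhere.
\end{lemma}

We also use the following fact about entropic optimal transport; see \cite[Section 1]{NW}. Let $\rho,\nu$ be probability measures on Polish spaces, and let $c\ge0$ be continuous and $\rho\otimes\nu$-integrable. Then $\int c\,\dif\gamma+\KL(\gamma|\rho\otimes\nu)$ has a unique minimizer among couplings of $\rho$ and $\nu$. Its density with respect to $\rho\otimes\nu$ is $\exp(\phi(u)+\psi(y)-c(u,y))$ for some real-valued measurable $\phi,\psi$.

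\begin{proof}[Proof of Proposition \ref{prop:track}]
Let $\nu_k=\operatorname{Law}(Y_k)$ and $\bar\nu_k=\operatorname{Law}(Y_k,\alpha_k)$. Define
\[
c(u,y)=\Big\langle\frac{z(u)-y}{\eps}\Big\rangle,\qquad
\varrho(u,y)=c_n\eps^{-n}\exp\big(-c(u,y)-|\theta|^2/2\big),
\]
where $c_n$ makes $\varrho(\cdot,y)$ a probability density. For a law $\gamma$ on $\R^{2n}\times\R^n$ with second marginal $\nu$, put
\[
F(\gamma)=\KL\big(\gamma\,\big|\,\varrho(u,y)\dif u\,\nu(\dif y)\big).
\]
Since $\int e^{c/2}\varrho\,\dif u\le C$, the variational formula for relative entropy gives
\begin{equation}\label{eq:DV}
\int c\,\dif\gamma\le2F(\gamma)+C.
\end{equation}
We construct $U_k=(X_k,\Theta_k)$ together with couplings $\gamma_k$ of $\operatorname{Law}(U_k)$ and $\nu_k$, and bound $F(\gamma_k)$.

\emph{Step 1: initialization.}
Take $\Theta_0$ standard Gaussian and independent of $(X_0,Y_0)$. For a general initial law, set $X_0=Y_0+\eps^4\xi'$, where $\xi'$ is another independent standard Gaussian vector. Direct computation gives $F(\gamma_0)\le3n\log(1/\eps)+C$.

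Suppose instead that $\xi_0$ has a bounded density $p$. Partition $\R^n$ into cubes of side $\eps$. Given $Y_0$, draw $X_0$ from $p$ conditioned on the cube containing $Y_0$. Then $X_0$ has density $p$, and $|X_0-Y_0|\le\sqrt n\,\eps$. If $p_\eps$ is the average of $p$ over each cube, then
\[
F(\gamma_0)\le C+\E\log\frac{p(X_0)}{p_\eps(X_0)}\le C+\log\|p\|_\infty-\int p_\eps\log p_\eps\le C,
\]
because $p_\eps$ has a bounded second moment. In both cases $U_0$ has the required law, and $F(\gamma_0)\le C\lambda_{1/\eps}$.

\emph{Step 2: recoupling.}
Suppose $F(\gamma_k)<\infty$, and let $\rho=\operatorname{Law}(U_k)$. This law has a density and a finite second moment. For any coupling $\gamma$ of $\rho$ and $\nu_k$, the chain rule gives
\[
F(\gamma)=\KL(\gamma|\rho\otimes\nu_k)+\int c\,\dif\gamma
+\Big\{\int\rho\log\rho+\frac12\E|\Theta_k|^2+\log\frac{\eps^n}{c_n}\Big\}.
\]
The term in braces does not depend on $\gamma$. It is greater than $-\infty$ by the moment bound, and less than $\infty$ because $F(\gamma_k)<\infty$. Hence the entropic optimal coupling $\gamma_k^*$ satisfies $F(\gamma_k^*)\le F(\gamma_k)$. Let $\psi$ be its second potential, and let $P^k$ be the Gibbs kernel with $\Lambda=e^{\psi(y)}\bar\nu_k(\dif y,\dif a)$.

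Given the past, draw $(Y,a)\sim P^k_{z(U_k)}$. Then $(U_k,Y)\sim\gamma_k^*$ and $(Y,a)\sim\bar\nu_k$, and $a$ is conditionally independent of $U_k$ given $Y$. Draw $\zeta$ and $\Delta B_k$ independently. Apply Lemma \ref{lem:factor} at time $t_k$, and set
\begin{align*}
X_{k+1}&=X_k+h\hat b(U_k,a)+\hat\sigma(U_k,a)\zeta,\qquad\Theta_{k+1}=\Theta_k+\Delta B_k,\\
Y^+&=Y+hb(t_k,Y,a)+\sigma(t_k,Y,a)\zeta'.
\end{align*}
Then $Y^+\sim\nu_{k+1}$, and we let $\gamma_{k+1}=\operatorname{Law}(U_{k+1},Y^+)$. The coefficients $\hat b,\hat\sigma$ are bounded by \eqref{eq:f2}. Thus \eqref{eq:zeta} and \eqref{eq:f1} show that $U$ is consistent for its natural filtration.

\emph{Step 3: change of entropy.}
Let $\Xi=(Y,a,\zeta,\Delta B_k)$. The conditional density of $U_k$ given $\Xi$ is its conditional density $p(\cdot|Y)$ given $Y$. For fixed $\Xi$, the map $U_k\mapsto U_{k+1}$ translates $\theta$. For each $\theta$, its derivative in $x$ is $I+G$, where
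\[
G=h\nabla_x\hat b+\nabla_x(\hat\sigma\zeta),\qquad|G|\le Ch^{1/4}/\eps\le1/2.
\]
It is therefore a bi-Lipschitz bijection in $x$. By the change of variables formula, the conditional density of $U_{k+1}$ given $\Xi$, evaluated at $U_{k+1}$, is $p(U_k|Y)/\det(I+G)$.

The variable $Y^+$ is a function of $\Xi$, and relative entropy decreases under the map $(u,\Xi)\mapsto(u,Y^+)$. It follows that
\begin{align}
F(\gamma_{k+1})&\le\E\log\frac{p(U_k|Y)}{\det(I+G)\,\varrho(U_{k+1},Y^+)}\notag\\
&=F(\gamma_k^*)+\E\big[c(U_{k+1},Y^+)-c(U_k,Y)\big]+\frac{nh}2-\E\log\det(I+G).\label{eq:Fstep}
\end{align}
For $|G|\le1/2$, the power series of the logarithm gives $\log\det(I+G)\ge\operatorname{Tr}G-|G|^2$. Since $\zeta$ is centered and $\E\,\omega(U_k,a)^2\le C$, we obtain
\begin{equation}\label{eq:det}
\E\log\det(I+G)\ge-Ch.
\end{equation}

Let $V=(z(U_k)-Y)/\eps$, and let $\Delta V$ be its increment:
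\[
\Delta V=\frac h\eps\big(\hat b(U_k,a)-b(t_k,Y,a)\big)+\frac1\eps\big(\hat\sigma(U_k,a)-[\sigma(t_k,Y,a),0]\big)\zeta+\Delta B_k.
\]
We have $|X_k-Y|\le\eps(|V|+|\Theta_k|)$. By \eqref{eq:f2} and the Lipschitz continuity of $b$ and $\sigma$,
\[
\big|\E[\Delta V|U_k,Y,a]\big|\le Ch(1+|V|+|\Theta_k|),\qquad
\E\big[|\Delta V|^2\big|U_k,Y,a\big]\le Ch(\omega^2+|V|^2+|\Theta_k|^2).
\]
Concavity of the square root gives
\[
\langle V+\Delta V\rangle\le\langle V\rangle+\frac{2V\cdot\Delta V+|\Delta V|^2}{2\langle V\rangle}.
\]
As $\E|\Theta_k|^2\le C$, the expected increment of $c$ in \eqref{eq:Fstep} is at most $Ch\,\E\langle V\rangle$. Combining this with \eqref{eq:DV} and \eqref{eq:det} yields
\[
F(\gamma_{k+1})\le(1+Ch)F(\gamma_k^*)+Ch\le(1+Ch)F(\gamma_k)+Ch.
\]
This closes the induction and proves $F(\gamma_k)\le C\lambda_{1/\eps}$ for all $k\le N$.

\emph{Step 4: the reward.}
By \eqref{eq:DV}, we have $\E|X_k-Y|\le C\eps\lambda_{1/\eps}$ under $\gamma_k^*$ for $k<N$, and under $\gamma_N$ for $k=N$. Using \eqref{eq:mix},
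\[
\E\tilde r_k(U_k)\ge\E r(t_k,X_k,a)-C\eps\ge\E r(t_k,Y_k,\alpha_k)-C\eps\lambda_{1/\eps}.
\]
Likewise $\E g(X_N)\ge\E g(Y_N)-C\eps\lambda_{1/\eps}$. Lemma \ref{lem:ref} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

\begin{proof}
Fix $j\le N$ and a regular scalar function $f$, and write $f(u)=f(x,z(u))$. Since $\tilde r_k$ and $g$ are regular, it suffices to prove $|\E f(U_j)-\E f(U'_j)|\le C\eps$.

Put $\kappa=\eps^4$. Let $\eta_k=(\Delta W_k,\Delta B_k)$ be independent $\mathcal N(0,hI_{2n})$ vectors. For Borel maps $e_k:\R^{2n}\to\R^{2n}$ with $|e_k|\le\kappa$, consider the chain
\begin{equation}\label{eq:shake}
V_{k+1}=V_k+h\mathbf b_k(V_k+e_k(V_k))+\mathbf S_k(V_k+e_k(V_k))\eta_k,\qquad V_0=u.
\end{equation}
Let $v(u)$ be the value of $\E f(V_j)$ when all $e_k$ vanish.

\emph{Step 1: stability.}
We claim that, for every choice of $(e_k)$ and every $u'$,
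\begin{equation}\label{eq:stable}
|\E f(V_j)-v(u')|\le C\eps^{-3}(|u-u'|+\kappa).
\end{equation}
Let $V'$ start at $u'$ and follow \eqref{eq:shake} with $e_k=0$, but with the shifted noise
\[
\eta'_k=\Big(\Delta W_k,\ \Delta B_k+\frac{\Gamma h}\eps D_k\Big),\qquad D_k=z(V_k)-z(V'_k).
\]
Here $\Gamma=C_1\eps^{-2}$, with $C_1$ chosen below; note that $\Gamma h\le1$ for small $\eps$. Let $Z_k$ be the difference of the $x$-components of $V_k$ and $V'_k$. Then
\[
D_{k+1}=(1-\Gamma h)D_k+(Z_{k+1}-Z_k).
\]
By Lemma \ref{lem:reg}, the coefficients of the two chains differ by at most
\[
\beta_k=C\big(|Z_k|+\eps^{-1}|D_k|+\eps^{-1}\kappa\big).
\]
Thus $Z_{k+1}-Z_k$ has conditional mean of norm at most $h\beta_k$, and conditional second moment at most $2h\beta_k^2$. Put $m_k=\E(|Z_k|^2+|D_k|^2)$. Expanding the squares gives
\[
m_{k+1}\le(1+h)m_k-\Gamma h\,\E|D_k|^2+6h\,\E\beta_k^2.
\]
For $C_1$ large enough, this implies
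\[
m_{k+1}+\tfrac12\Gamma h\,\E|D_k|^2\le(1+Ch)m_k+Ch\kappa^2\eps^{-2}.
\]
Consequently,
\[
m_j+\Gamma h\sum_{k<j}\E|D_k|^2\le C\eps^{-2}(|u-u'|+\kappa)^2.
\]
In particular, $\E|f(V_j)-f(V'_j)|\le C\eps^{-2}(|u-u'|+\kappa)$.

The shifts are predictable. By the chain rule, the relative entropy of the law of $(\eta'_k)_{k<j}$ with respect to that of $(\eta_k)_{k<j}$ is at most
\[
\frac{\Gamma^2h}{2\eps^2}\sum_{k<j}\E|D_k|^2\le C\eps^{-6}(|u-u'|+\kappa)^2.
\]
Since $f$ is bounded, Pinsker's inequality gives $|\E f(V'_j)-v(u')|\le C\eps^{-3}(|u-u'|+\kappa)$. This proves \eqref{eq:stable}.

\emph{Step 2: comparison.}
Set $w_j=f$, and for $k<j$ define
\[
w_k(u)=\max_{|e|\le\kappa}\E\,w_{k+1}\big(u+h\mathbf b_k(u+e)+\mathbf S_k(u+e)\eta_k\big).
\]
These functions are continuous and bounded by $C$, and the maxima admit Borel selectors. Hence $w_0(u)=\E f(V_j)$ for a chain of the form \eqref{eq:shake}.

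Let $\bar w_k$ be the convolution of $w_k$ with a standard mollifier of radius $\kappa$. Its derivatives of order at most three are bounded by $C\kappa^{-3}$. Regularity of $f$ and \eqref{eq:stable} give
\[
|\bar w_j-f|+|\bar w_0-v|\le C\eps.
\]
Use the candidate $e$ in the maximum defining $w_k(u-e)$, and average over $e$ against the mollifier. This yields
\[
\bar w_k(u)\ge\E\,\bar w_{k+1}\big(u+h\mathbf b_k(u)+\mathbf S_k(u)\eta_k\big).
\]
Expand both the right-hand side at $u=U_k$ and $\bar w_{k+1}(U_{k+1})$ to second order around $U_k$. By \eqref{eq:cons},
\[
\E\bar w_{k+1}(U_{k+1})\le\E\bar w_k(U_k)+C\kappa^{-3}(\eps^{13}+\sqrt h)h\le\E\bar w_k(U_k)+C\eps h.
\]
Summing over $k$ gives $\E f(U_j)\le\E v(U_0)+C\eps$. Applying the same argument to $-f$, we obtain $|\E f(U_j)-\E v(U_0)|\le C\eps$. The same bound holds for $U'$. Finally, \eqref{eq:stable} with $e_k=0$ and the assumption on the initial laws give $|\E v(U_0)-\E v(U_0')|\le C\eps$.
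\end{proof}

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:reg}}

\begin{proof}
The density $p_z=\dif P_z/\dif P_0$ satisfies $|\nabla_z\log p_z|\le2/\eps$. Integrating along a segment gives
\[
\|p_z-p_{z'}\|_{L^1(P_0)}\le\frac{2|z-z'|}\eps,\qquad
\|\sqrt{p_z}-\sqrt{p_{z'}}\|_{L^2(P_0)}\le\frac{|z-z'|}\eps.
\]
Thus $\bar a$ is $C/\eps$-Lipschitz, and $\bar\varphi,\varphi^\circ,\tilde\varphi$ are regular.

Let $\mathcal T(x,z):L^2(P_0\otimes\operatorname{Law}(\chi);\R^n)\to\R^n$ be integration against the matrix kernel
\[
\sqrt{p_z}\,\sigma\big(t,x,\bar a(z)+\chi(a-\bar a(z))\big).
\]
Then $\mathcal T\mathcal T^*=\tilde\Sigma$, and $\mathcal T$ is regular in the Hilbert--Schmidt norm. The inequality of Araki and Yamagami \cite{AY} states that, for Hilbert--Schmidt operators,
\[
\big|(\mathcal T_1\mathcal T_1^*)^{1/2}-(\mathcal T_2\mathcal T_2^*)^{1/2}\big|\le\sqrt2\,|\mathcal T_1-\mathcal T_2|.
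\]
Hence $\tilde\Sigma^{1/2}$ is regular. Conditioning on $\chi<1$ gives the claim for $(\Sigma^\circ)^{1/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:poisson}}

\begin{proof}
Fix $z$. By the mapping theorem, the points $(s_i(z),y_i,a_i)$ form a Poisson process with intensity $\mathcal Z(z)e^{-s}\dif s\,P_z(\dif y,\dif a)$. Equivalently, the numbers $\mathcal Z(z)e^{-s_i(z)}$ form a unit-rate Poisson process on $(0,\infty)$, with independent marks of law $P_z$. The ratio of its first point to its second is uniform on $(0,1)$. The gap between the two largest scores is therefore standard exponential and independent of the leading mark. This identifies the law of $\mu^P(z)$.

Almost surely, only finitely many scores at $z=0$ exceed any given level. The same then holds for every $z$, since all scores are $1/\eps$-Lipschitz. So \eqref{eq:poisson} is well defined, and each $\chi_i$ is $2/(\eps\tau)$-Lipschitz. At any two given points, at most two terms of the sum are nonzero. The Lipschitz bound follows from this and the bound for $\bar a$. The values lie in $\A$ by convexity.
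\end{proof}

\subsection{Proof of Lemma \ref{lem:ref}}

\begin{proof}
We use the main theorem of \cite{JPR}. For a compact action set and bounded continuous data that are Lipschitz in $x$ and $1/2$-H\"older in $t$, restricting controls to be constant on the intervals $[t_k,t_{k+1})$ reduces the value by at most $Ch^{1/4}$, uniformly in the deterministic initial state.

The reward of a fixed control is Lipschitz in the initial state, uniformly in the control. We may therefore condition on $\xi_0$ and paste nearly optimal controls over a countable partition of $\R^n$ into sets of diameter at most $h$. This gives a piecewise constant control $\alpha$ with $J(\alpha)\ge J^*-Ch^{1/4}$.

Let $\alpha_k$ be its value on $[t_k,t_{k+1})$, and let $\zeta'_k$ be the truncation of $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. The differences $\Delta W_k-\zeta'_k$ are centered and have second moment at most $Ch^2$. The usual estimate for the Euler scheme gives $\max_k\E|Y_k-X^\alpha_{t_k}|^2\le Ch$. Thus the discrete reward differs from $J(\alpha)$ by at most $C\sqrt h$. Since $h^{1/4}\le\eps$, the claim follows.
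\end{proof}

\subsection{Proof of Lemma \ref{lem:factor}}

\begin{proof}
Fix $\theta$ and regard all quantities as functions of $x$, with $z=x+\eps\theta$. Set
\[
\hat b=b(t,x,a)+q(b^\circ-\bar b).
\]
Since $q\le\eps$, the claims about $\hat b$ follow from \eqref{eq:mix} and Lemma \ref{lem:reg}.

If $\tau\le\eps^2$, take $\omega=1$ and
\[
\hat\sigma=\big[\sqrt{1-q}\,\sigma(t,x,a),\ \sqrt q\,(\Sigma^\circ)^{1/2}\big].
\]
The claims follow in the same way, because $\sqrt q\le\eps$.

Now let $\tau=\eps$, so that Assumption \ref{as:cov} holds. Define
\[
S=\tilde\Sigma^{1/2},\qquad M=(\bar\Sigma+\eps^2I)^{1/2},\qquad D=S-M,\qquad
\sigma_\eps=[\sigma(t,x,a),\eps I],\qquad H=M^{-1}\sigma_\eps,
\]
and take
\[
\hat\sigma=SH=\sigma_\eps+DH,\qquad\omega=1+|H|.
\]
We have $\int HH^\top\dif P_z=I$ and $|H|\le C/\eps$. This proves \eqref{eq:f1} and the bound on $\omega$. All these functions are Lipschitz in $x$. Let $\partial$ denote a partial derivative in $x$, which exists almost everywhere. It suffices to prove
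\begin{equation}\label{eq:goal}
|D|\le C\eps,\qquad|\partial D|\le C,\qquad|M^{-1}\partial M|\le C/\eps.
\end{equation}
Indeed, the first bound gives \eqref{eq:f2}. The last gives $|\partial H|\le C\omega/\eps$, since $\partial H=M^{-1}\partial\sigma_\eps-M^{-1}(\partial M)H$. The product rule then gives $|\partial\hat\sigma|\le C\omega$.

Apply Assumption \ref{as:cov} to the mixture of the action marginal of $P_z$ and $\delta_a$, with weights $1-\chi$ and $\chi$. Averaging over $a$ and $\chi$ yields $\Sigma^\circ\preceq K\bar\Sigma$. Write $\|e\|=(e^\top\bar\Sigma e)^{1/2}$, and let $e,e'$ be unit vectors. Differentiating under the integral and using the Cauchy--Schwarz inequality,
\[
|e^\top(\partial\bar\Sigma)e'|\le C\big(\|e\|+\|e'\|+\eps^{-1}\|e\|\|e'\|\big),\qquad
|e^\top(\partial\Sigma^\circ)e'|\le C\eps^{-1}\big(\|e\|+\|e'\|\big).
\]
For the second bound we used that $x\mapsto\sigma(t,x,\bar a+\chi(a-\bar a))$ is $C/\eps$-Lipschitz, that $\Sigma^\circ\preceq K\bar\Sigma$, and that $\|e\|\le C$. Therefore $\Delta=\tilde\Sigma-\bar\Sigma=q(\Sigma^\circ-\bar\Sigma)$ satisfies
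\begin{equation}\label{eq:Delta}
|e^\top\Delta e'|\le C\eps\|e\|\|e'\|,\qquad|e^\top(\partial\Delta)e'|\le C(\|e\|+\|e'\|).
\end{equation}
In particular, $\partial\tilde\Sigma$ obeys the same bound as $\partial\bar\Sigma$.

At a point of differentiability, choose orthonormal eigenbases $Se_i=s_ie_i$ and $Me'_j=m_je'_j$. Then $m_j\ge\eps$ and $\|e'_j\|\le m_j$. Also $\|e_i\|\le\sqrt2s_i$, because $\tilde\Sigma\succeq\bar\Sigma/2$. Differentiating $S^2=\tilde\Sigma$ gives
\[
(s_i+s_l)\,|e_i^\top(\partial S)e_l|\le C\big(s_i+s_l+\eps^{-1}s_is_l\big).
\]
If $s_i=s_l=0$, then $e_i^\top(\partial S)e_l=0$. To see this, note that for $e$ in the kernel of $S$ the nonnegative function $e^\top Se$ has a minimum at the given point, and polarize. The same calculation applies to $M^2=\bar\Sigma+\eps^2I$. We conclude that
\begin{equation}\label{eq:roots}
|(\partial S)e_i|\le C(\eps+s_i)/\eps,\qquad|(\partial M)e'_j|\le Cm_j/\eps.
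\end{equation}
Since $\partial M$ is symmetric, this proves the last bound in \eqref{eq:goal}.

Finally, $D$ solves $SD+DM=\Delta-\eps^2I$. By \eqref{eq:Delta},
\[
|e_i^\top De'_j|\le\frac{C\eps s_im_j+\eps^2}{s_i+m_j}\le C\eps.
\]
Differentiating the equation gives
\[
S\,\partial D+(\partial D)M=\partial\Delta-(\partial S)D-D\,\partial M.
\]
By \eqref{eq:Delta}, \eqref{eq:roots} and $|D|\le C\eps$,
\[
(s_i+m_j)\,|e_i^\top(\partial D)e'_j|\le C(s_i+m_j+\eps)\le C(s_i+m_j).
\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion}

Restricting a continuous-time control problem to $L$-Lipschitz feedback costs a negative power of $L$, even when the noise is degenerate. The worst-case exponent is $1$ for stochastic policies and, under Assumption \ref{as:cov}, $1/2$ for deterministic policies. This quantifies the approximation error of the policy classes used by continuous-time DPG. It remains open to find the deterministic exponent for arbitrary controlled volatility, and to attain these rates by a model-free algorithm.

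\end{document}
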